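# Faster Linear Convergence for Strongly Pseudomonotone Equilibrium Problems with Unequal Lipschitz-Type Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable equilibrium problems whose bifunction is $\beta$-strongly pseudomonotone, closed and convex in its second variable, and of Lipschitz type with constants $L_1,L_2$. For $L_2<\beta$, an algorithm of Duc, Muu and Quy halves the error with $O(1+L_1/(\beta-L_2))$ strongly convex programs. We show that, with a suitable constant stepsize, it converges linearly for every $L_2$. We then give an accelerated algorithm which needs, up to a logarithmic factor, $O\big(1+\kappa+\sqrt{(1+\kappa)L_1/\beta}\big)$ programs, where $\kappa=\sqrt{L_1L_2}/\beta$. For $L_2<\beta\le L_1$ this lowers the exponent of $L_1/\beta$ from $1$ to $3/4$. We also prove that no deterministic algorithm has a bound depending on $\kappa$ alone.

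**Key words:** *strongly pseudomonotone equilibria, Lipschitz-type condition, acceleration, convergence rate, lower bounds.*

**Mathematics Subject Classification:** *65K10, 90C25, 90C60.*

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subseteq\mathcal H$ a nonempty closed convex set, and $f:C\times C\to\mathbb R$ a bifunction that vanishes on the diagonal. We are concerned with the equilibrium problem

$$\text{Find } x^*\in C:\quad f(x^*,x)\ge0\quad\forall x\in C.\tag{EP}$$

Convex programs, variational inequalities and Nash games can all be written in this form [2].

Methods based on the auxiliary problem principle reduce (EP) to a sequence of strongly convex programs. They are usually analysed under Mastroeni's condition [10]

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in C.\tag{1.1}$$

Following [11], Duc, Muu and Quy [3, Theorem 4.4] studied the simplest such method for $\beta$-strongly pseudomonotone $f$. They proved linear convergence with factor $[1+2\rho(\beta-L_2)]^{-1/2}$, provided that $L_2<\beta$ and the stepsize satisfies $\rho\le1/(2L_1)$.

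Hieu [5] avoided the restriction $L_2<\beta$ by strengthening (1.1), with $L\|x-y\|\|y-z\|$ in place of the two squares. Under (1.1) itself his analysis still needs the restriction [5, Remark 5.7]. Methods of extragradient [14] or golden ratio type do not need it; see [6, Theorem 3.2] for a linear rate. Their guaranteed stepsizes are of order $1/\max\{L_1,L_2\}$. To our knowledge, the best resulting bound is $O(1+\max\{L_1,L_2\}/\beta)$ programs for each halving of the error.

Our aim is to improve this bound. Put

$$\kappa:=\frac{\sqrt{L_1L_2}}{\beta},\qquad K:=1+\kappa+\sqrt{(1+\kappa)\frac{L_1}{\beta}}.\tag{1.2}$$

We first remove the restriction $L_2<\beta$ from the theorem of [3] without changing the algorithm. Our main result, Theorem 4.4 below, is that a new algorithm halves the error with $O(K)$ programs and values of $f$, up to a logarithmic factor. It assumes (1.1), closedness and convexity of $f(x,\cdot)$, pseudomonotonicity, and quadratic growth at a solution. All of these hold in the setting of [3]. The count is

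- $O\big((L_1/\beta)^{3/4}\log(2L_1/\beta)\big)$ if $L_2\le\beta\le L_1$;
- $O\big((L_1/\beta)^{1/2}\log(2L_1/\beta)\big)$ if $\kappa\le1$ and $\beta\le L_1$;
- $O(\kappa)$ if $L_1\le L_2$ and $\kappa\ge1$.

For deterministic algorithms under these assumptions, the third bound is optimal and the second is optimal up to the logarithm. We do not know whether the exponent $3/4$ is optimal.

The algorithm combines estimate sequences [13], in the proximal form of Güler [4], with an outer step of hybrid extragradient type [15]. Bisection has been used to accelerate star-convex minimization by Hinder, Sidford and Sohoni [7], and, together with inexact proximal steps, by Martínez-Rubio [9]. Those methods rely on an objective function, which (EP) does not have. The new ingredient here is a comparison principle that uses only signs of $f$, and whose error can be traded between $L_1$ and $L_2$.

Section 2 lists the assumptions, and Section 3 proves the comparison principle. Section 4 contains the algorithms, their rates and the lower bounds.

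## 2 Preliminaries

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *$\beta$-strongly pseudomonotone* if the same inequality implies $f(y,x)\le-\beta\|x-y\|^2$.

We shall use the following assumptions, in which $\beta,L_1,L_2>0$.

**(B1)** $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$.

**(B2)** Condition (1.1) holds.

**(B3)** (EP) has a solution $x^*$ with $f(x,x^*)\le-\beta\|x-x^*\|^2$ for all $x\in C$.

**(B4)** $f$ is pseudomonotone.

Under (B3) the solution is unique. Suppose that $f$ is $\beta$-strongly pseudomonotone, satisfies (B1), and is upper semicontinuous in its first variable. Then (EP) is solvable by [3, Proposition 3.2], so (B3) and (B4) hold.

Under (B1), for $x\in C$, $w\in\mathcal H$ and $\rho>0$, let

$$S_\rho(x,w):=\operatorname*{argmin}_{y\in C}\Big\{\rho f(x,y)+\tfrac12\|y-w\|^2\Big\}.$$

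By a *program* we mean one evaluation of this mapping. The point $y=S_\rho(x,w)$ satisfies the following two equivalent inequalities for all $v\in C$ (see [1]):

$$\langle w-y,v-y\rangle\le\rho[f(x,v)-f(x,y)],\tag{2.1}$$

$$\rho f(x,v)+\tfrac12\|v-w\|^2\ge\rho f(x,y)+\tfrac12\|y-w\|^2+\tfrac12\|v-y\|^2.\tag{2.2}$$

**Lemma 2.2.** *Assume (B1), (B2), and let $y=S_\rho(x,w)$. Then for all $v\in C$ and $t\in(0,1]$,*

$$\langle w-y,v-y\rangle\le\rho\Big[f(y,v)+\frac{L_1}{t}\|x-y\|^2+tL_2\|y-v\|^2\Big].\tag{2.3}$$

*In particular, with $\Lambda:=\max\{L_1,\sqrt{L_1L_2}\}$,*

$$\langle w-y,v-y\rangle\le\rho f(y,v)+\rho\Lambda\big(\|x-y\|^2+\|y-v\|^2\big).\tag{2.4}$$

*Proof.* Put $v_t=y+t(v-y)$. By (2.1) and (1.1),

$$t\langle w-y,v-y\rangle\le\rho\big[f(y,v_t)+L_1\|x-y\|^2+t^2L_2\|y-v\|^2\big].$$

Convexity gives $f(y,v_t)\le tf(y,v)$, and (2.3) follows on dividing by $t$. For (2.4), take $t=L_1/\Lambda$. $\square$

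## 3 Comparison along Segments

In this section we assume (B1), (B2) and (B4), and fix an integer $m\ge1$. For $a,b,\zeta\in C$, put $v_i=a+\frac im(b-a)$, $0\le i\le m$, and

$$e:=\frac{L_1}{m}\|a-b\|^2+mL_2\max\{\|a-\zeta\|^2,\|b-\zeta\|^2\}.$$

By (1.1), neighbouring grid points $v,v'$, taken in either order, satisfy

$$f(v',\zeta)\ge f(v,\zeta)-f(v,v')-e/m.\tag{3.1}$$

Call $j\in\{1,\dots,m\}$ *good* if $f(v_j,v_{j-1})\ge0$. By convention, $0$ is good and $m+1$ is not. With at most $\lceil\log_2(m+1)\rceil$ values of $f$, bisection finds a good $j$ such that $j+1$ is not good. We write $\mathrm{LS}(a,b):=v_j$ for the result of this line search. It does not depend on $\zeta$.

**Lemma 3.1.** *In the above notation:*

*(i) if $j$ is good, then $f(v_j,\zeta)\ge f(a,\zeta)-e$;*

*(ii) $f(\mathrm{LS}(a,b),\zeta)\ge\max\{f(a,\zeta),f(b,\zeta)\}-e$;*

*(iii) if $b=a+\lambda(\zeta-a)$ with $0\le\lambda<1$, then $f(b,\zeta)\ge(1-\lambda)f(a,\zeta)-e$.*

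*Proof.* (i) Let $0\le i<j$. Convexity gives $f(v_j,v_i)\ge(j-i)f(v_j,v_{j-1})\ge0$, so $f(v_i,v_j)\le0$ by (B4). Using convexity again,

$$f(v_i,v_{i+1})\le \frac{f(v_i,v_j)}{j-i}\le0.$$

Now add the inequalities (3.1) along $v_0,\dots,v_j$.

(ii) Let $v_j=\mathrm{LS}(a,b)$. By (i), it remains to compare $v_j$ with $b$ when $j<m$. In that case $f(v_{j+1},v_j)<0$. If $j+1<m$, convexity yields $f(v_{j+1},v_{j+2})>0$. The argument of (i), with $a$ and $b$ exchanged, then gives $f(v_i,v_{i-1})\le0$ for $j+1<i\le m$. Add the inequalities (3.1) along $v_m,\dots,v_j$.

(iii) We have $v_i-\zeta=\mu_i(a-\zeta)$ with $\mu_i=1-i\lambda/m>0$. Hence $f(v_i,v_{i+1})\le(1-\mu_{i+1}/\mu_i)f(v_i,\zeta)$ by convexity. Then (3.1) gives

$$f(v_{i+1},\zeta)\ge\frac{\mu_{i+1}}{\mu_i}f(v_i,\zeta)-\frac em.$$

By induction, $f(v_i,\zeta)\ge\mu_if(a,\zeta)-ie/m$. $\square$

The next lemma replaces the convexity inequality used in accelerated minimization.

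**Lemma 3.2.** *Let $0<\theta\le1/3$ and $R,\gamma,c\ge0$. Let $x,y,\zeta\in C$ satisfy $\|x-\zeta\|\le2R$ and $\|x-y\|\le3\theta R$. Suppose that $p$ is an affine function with $p\le f(y,\cdot)$ on $C$ and*

$$p(y)\ge-\gamma,\qquad(1-\theta)p(x)+\theta p(\zeta)\ge m\gamma-\theta c.$$

*Then, with $E:=(25L_1\theta^2/m+9mL_2)R^2$,*

$$f(\mathrm{LS}(x,y),\zeta)\ge(1-\theta)f(x,\zeta)-\theta c-3E.$$

*Proof.* Every segment used below has length at most $5\theta R$ and lies within distance $3R$ of $\zeta$. So its error $e$ is at most $E$. Put $q=p-m\gamma$ and $s=-q(\zeta)$, so that $f(y,\zeta)\ge-s$.

If $s\le c$, Lemma 3.1(ii) gives

$$f(\mathrm{LS}(x,y),\zeta)\ge(1-\theta)f(x,\zeta)+\theta f(y,\zeta)-E\ge(1-\theta)f(x,\zeta)-\theta c-E.$$

Now let $s>c$. Put $\omega=1-\theta c/s\in(1-\theta,1]$, and define $\lambda\in(0,\theta]$ by $1-\lambda=(1-\theta)/\omega$. The point $x'=x+\lambda(\zeta-x)$ satisfies

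$$\omega q(x')=(1-\theta)q(x)+\theta q(\zeta)+\theta c\ge0.$$

Thus $p(x')\ge m\gamma$, and

$$f\Big(y,\,y+\frac{x'-y}{m}\Big)\ge\frac1mp(x')+\Big(1-\frac1m\Big)p(y)\ge0.$$

So the index $m$ is good for $(a,b)=(x',y)$. Parts (i) and (iii) of Lemma 3.1 give

$$f(y,\zeta)\ge f(x',\zeta)-E\ge(1-\lambda)f(x,\zeta)-2E.$$

Multiply this by $\omega$ and add $(1-\omega)f(y,\zeta)\ge-(1-\omega)s=-\theta c$. We obtain

$$f(y,\zeta)\ge(1-\theta)f(x,\zeta)-\theta c-2E.$$

Lemma 3.1(ii) completes the proof. $\square$

## 4 Algorithms and Their Convergence Rate

### 4.1 Linear Convergence without the Condition $L_2<\beta$

We begin with the algorithm of [3].

**Theorem 4.1.** *Assume (B1)–(B3). Let $0<\rho\le1/(2L_1)$, $x^0\in C$ and $x^{k+1}=S_\rho(x^k,x^k)$. Then*

$$(1+\delta)\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2,\qquad\delta:=2\rho\beta-4\rho^2L_1L_2.$$

*In particular, $\{x^k\}$ converges linearly if, in addition, $\rho<\beta/(2L_1L_2)$.*

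*Proof.* Write $x=x^k$ and $y=x^{k+1}$. Taking $v=x^*$ and $t=2\rho L_1$ in (2.3) and using (B3), we get

$$2\langle x-y,x^*-y\rangle\le\|x-y\|^2-\delta\|y-x^*\|^2.$$

The left side equals $\|x-y\|^2+\|y-x^*\|^2-\|x-x^*\|^2$. $\square$

Since $\delta\ge2\rho(\beta-L_2)$, this contains the contraction estimate of [3]. For Lipschitz variational inequalities the factor is that of Khanh and Vuong [8].

The usual rotation example shows that the new stepsize condition is needed. Let $\beta\le2\sqrt{L_1L_2}$ and $C=\mathcal H=\mathbb C\cong\mathbb R^2$. Take $f(x,y)=\langle\xi x,y-x\rangle$, where $\operatorname{Re}\xi=\beta$ and $|\xi|=2\sqrt{L_1L_2}$. This bifunction is $\beta$-strongly pseudomonotone and satisfies (B1)–(B4). For every $\rho>0$ we have $|x^{k+1}|^2=(1-\delta)|x^k|^2$. Hence, when $\beta\le\min\{L_2,2\sqrt{L_1L_2}\}$, the algorithm converges on the whole class if and only if $\rho<\beta/(2L_1L_2)$.

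### 4.2 An Accelerated Algorithm

The numerical constants below are chosen to keep the proof short and have not been optimized.

**Algorithm 4.2.** *Initialization:* Put $k_0=200$ and choose an integer $N$ with

$$k_0\le N\le\max\{k_0,(L_1/L_2)^{1/4}\}.$$

Use $m=N$ in the line search, and set

$$\rho=\frac{10^{-6}}{\Lambda},\qquad J=\lceil\ln N\rceil,\qquad A_k=\frac{\rho k(k+1)}{4},\qquad\theta_k=\frac2{k+2}.$$

Take $w\in C$. A *cycle* consists of the following steps.

*Step 1:* Compute $x^{k_0}=S_{A_{k_0}}(w,w)$ and $z^{k_0}=S_{A_{k_0}}(x^{k_0},w)$.

*Step 2:* For $k=k_0,\dots,N-1$:

- put $u=(1-\theta_k)x^k+\theta_kz^k$ and $y^0=x^k$;
- compute $y^{j+1}=S_\rho(y^j,u)$ for $j=0,\dots,J-1$;
- compute $x^{k+1}=\mathrm{LS}(x^k,y^J)$ and $z^{k+1}=S_{A_{k+1}}(x^{k+1},w)$.

*Step 3:* Choose $l\in\{k_0,\dots,N\}$ maximizing $\|z^l-w\|$. Start the next cycle from

$$w^+=\tfrac12w+\tfrac14z^l+\tfrac14z^N.$$

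All these points belong to $C$. If $N=k_0$, Step 2 is empty and a cycle is one relaxed extragradient step.

**Proposition 4.3.** *Assume (B1), (B2) and (B4). In a cycle of Algorithm 4.2, put*

$$r:=\|z^l-w\|,\qquad P_k:=A_kf(x^k,z^k)+\tfrac12\|z^k-w\|^2.$$

*Then $\|x^k-w\|\le10r$ and $P_k\ge-r^2/16$ for $k_0\le k\le N$.*

*Proof.* For $k\ge k_0$ the parameters satisfy

$$(1-\theta_k)A_{k+1}=A_k,\qquad A_{k+1}\theta_k^2\le\rho,\qquad\rho/A_k\le1.1\,\theta_k^2,\qquad\theta_k\le0.01.\tag{4.1}$$

Inequality (2.1) for $z^k$ can be written as

$$A_kf(x^k,v)\ge P_k+\tfrac12\|z^k-w\|^2-\langle z^k-w,v-w\rangle\quad\forall v\in C.\tag{4.2}$$

Let $R\ge0$ be the least number such that

$$\|x^k-w\|\le R,\qquad\|z^k-w\|\le R,\qquad P_k\ge-R^2\qquad(k_0\le k\le N).$$

It suffices to prove that $P_k\ge-R^2/1600$ for all $k$ and that $R\le10r$.

*(a) The first step.* Write $x=x^{k_0}$ and $z=z^{k_0}$, and note that $A_{k_0}\Lambda\le1/4$. Apply (2.4) to $x$ with $v=z$, and (2.2) to $z$ with $v=x$. This gives

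$$\tfrac14\|x-w\|^2+\tfrac14\|x-z\|^2\le P_{k_0}\le\tfrac12\|x-w\|^2-\tfrac12\|x-z\|^2.$$

Hence $\|x-z\|\le\|x-w\|/\sqrt3$, and therefore

$$P_{k_0}\ge0,\qquad\|x^{k_0}-w\|\le3r.\tag{4.3}$$

This proves the proposition if $N=k_0$. From now on $N>k_0$, so that $N^4L_2\le L_1$.

*(b) The inner loop.* Fix $k<N$, and write $x=x^k$, $z=z^k$, $\theta=\theta_k$, $y=y^J$. For the analysis only, let $y^{J+1}=S_\rho(y^J,u)$. Put $d_j=\|y^{j+1}-y^j\|$.

Apply (2.1) to $y^1$ with $v=x$, and then use (4.2) and (4.1):

$$\begin{aligned}d_0^2&\le\|x-u\|d_0-\rho f(x,y^1)\\&\le2\theta Rd_0+1.1\,\theta^2(2R^2+Rd_0)\le2.1\,\theta Rd_0+2.2\,\theta^2R^2.\end{aligned}$$

Thus $d_0\le2.9\,\theta R$.

For $1\le j\le J$ define

$$p_j(v)=f(y^j,y^{j+1})+\rho^{-1}\langle u-y^{j+1},v-y^{j+1}\rangle.$$

By (2.1), $p_j\le f(y^j,\cdot)$ on $C$. Applying (2.4) to $y^j$ with $v=y^{j+1}$, we get

$$0\ge\rho p_j(y^j)\ge d_j^2-\rho\Lambda(d_{j-1}^2+d_j^2).\tag{4.4}$$

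In particular, $d_j\le d_{j-1}/100$. Since $100^{J-1}\ge\exp(J)\ge N$, it follows that

$$\|y-y^1\|\le0.03\,\theta R,\qquad\|y-x\|\le3\theta R,\qquad d_{J-1}\le3\theta R/N.\tag{4.5}$$

Let $p=p_J$, $g=(u-y^{J+1})/\rho$ and $\gamma=\Lambda d_{J-1}^2$. By (4.4), $p(y)\ge d_J^2/(2\rho)-\gamma$. Hence

$$p(u)=p(y)+\rho\|g\|^2+\langle g,y^{J+1}-y\rangle\ge\frac\rho2\|g\|^2-\gamma.\tag{4.6}$$

*(c) The bound on $P_k$.* Take $\zeta=z^{k+1}$. By (4.6),

$$(1-\theta)p(x)+\theta p(\zeta)=p(u)+\theta\langle g,\zeta-z\rangle\ge-\gamma-\frac{\theta^2}{2\rho}\|\zeta-z\|^2.$$

So Lemma 3.2 applies with $\theta c=(N+1)\gamma+\frac{\theta^2}{2\rho}\|\zeta-z\|^2$. Multiply its conclusion by $A_{k+1}$ and use (4.1):

$$A_{k+1}f(x^{k+1},\zeta)\ge A_kf(x,\zeta)-\tfrac12\|\zeta-z\|^2-A_{k+1}[(N+1)\gamma+3E].$$

Add $\frac12\|\zeta-w\|^2$ to both sides and apply (2.2) to $z$ with $v=\zeta$. The result is

$$P_{k+1}\ge P_k-A_{k+1}[(N+1)\gamma+3E].$$

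By (4.1), (4.5), $A_{k+1}\le\rho N^2/2$ and $N^4L_2\le L_1\le\Lambda$,

$$A_{k+1}[(N+1)\gamma+3E]\le\big(18\Lambda+75L_1+13.5\,N^4L_2\big)\frac{\rho R^2}{N}\le\frac{R^2}{1600N}.$$

Summing over $k$ and using (4.3), we obtain $P_k\ge-R^2/1600$ for all $k$.

*(d) The bound on $R$.* Suppose that $R>10r$. By (c), (4.3) and the minimality of $R$, there is a $k$ with

$$\|x^k-w\|<R=\|x^{k+1}-w\|.$$

Use the notation of (b) for this $k$. Since $x^{k+1}\in[x,y]$, we have $\|y-w\|\ge R$. Hence $\|y-z\|\ge0.9R$ and, by (4.5), $\|x-z\|\ge0.87R$.

Add (2.1) for $y^1$ with $v=z$ to $\rho/A_k$ times (2.1) for $z$ with $v=y^1$. The values of $f$ cancel, and the Cauchy–Schwarz inequality gives

$$\|y^1-z\|\le\|u-z\|+(\rho/A_k)\|z-w\|.$$

Consequently,

$$\|y-z\|\le(1-\theta)\|x-z\|+1.1\,\theta^2r+0.03\,\theta R\le\|x-z\|-0.8\,\theta R.$$

It follows that

$$\begin{aligned}\|y-w\|^2-\|x-w\|^2&=\|y-z\|^2-\|x-z\|^2+2\langle y-x,z-w\rangle\\&\le-0.8\,\theta R\cdot1.77R+0.6\,\theta R^2<0.\end{aligned}$$

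This contradicts $\|x-w\|<R\le\|y-w\|$. $\square$

We can now state the main result.

**Theorem 4.4.** *Assume (B1)–(B4). Then every cycle of Algorithm 4.2 satisfies*

$$\|w^+-x^*\|^2\le\Big(1-\frac1Q\Big)\|w-x^*\|^2,\qquad Q:=1600+\frac{8\cdot10^6\,\Lambda}{\beta N^2}.\tag{4.7}$$

*Choose*

$$N=\max\{200,\lfloor\nu\rfloor\},\qquad\nu:=\min\{(L_1/L_2)^{1/4},(L_1/\beta)^{1/2}\}.$$

*Then, for $0<\varepsilon\le1/2$, the distance to $x^*$ is at most $\varepsilon$ times its initial value after*

$$O\big(K\,\log N\,\log(1/\varepsilon)\big)$$

*programs and values of $f$. Here $K$ is given by (1.2), and the implied constant is absolute.*

*Proof.* Put $\bar w^k=(w+z^k)/2$. By (4.2) with $v=x^*$ and (B3),

$$\begin{aligned}\|\bar w^k-x^*\|^2&=\|w-x^*\|^2-\langle z^k-w,x^*-w\rangle+\tfrac14\|z^k-w\|^2\\&\le\|w-x^*\|^2-\tfrac14\|z^k-w\|^2-P_k-\beta A_k\|x^k-x^*\|^2.\end{aligned}$$

Since $w^+=(\bar w^l+\bar w^N)/2$, convexity and Proposition 4.3 give

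$$\|w^+-x^*\|^2\le\|w-x^*\|^2-\Delta,\qquad\Delta:=\frac{r^2}{16}+\frac{\beta A_N}{2}\|x^N-x^*\|^2.$$

By the same proposition and the Cauchy–Schwarz inequality,

$$\|w-x^*\|^2\le\big(10r+\|x^N-x^*\|\big)^2\le\Big(1600+\frac2{\beta A_N}\Big)\Delta\le Q\Delta.$$

This proves (4.7).

Thus $\lceil2Q\ln(1/\varepsilon)\rceil$ cycles suffice. Each uses $O(N\log N)$ programs and values of $f$. The stated $N$ satisfies $\nu/2\le N\le200+\sqrt{L_1/\beta}$, and hence

$$\frac{\Lambda}{\beta N}\le\kappa+\frac{2L_1}{\beta\nu}=\kappa+2\sqrt{\max\{1,\kappa\}\frac{L_1}{\beta}}.$$

Therefore $QN=O(K)$. $\square$

The three bounds in the Introduction follow. If $L_2\le\beta\le L_1$, then $\kappa\le\sqrt{L_1/\beta}$, so $K=O((L_1/\beta)^{3/4})$. If $\kappa\le1$ and $\beta\le L_1$, then $K=O(\sqrt{L_1/\beta})$. If $L_1\le L_2$, then $N=200$ and $K=O(1+\kappa)$.

### 4.3 Lower Bounds

We consider deterministic algorithms that know $C$ and the constants and start at $0\in C$. A *query* at $x\in C$ returns the whole function $f(x,\cdot)$, so a program or a value of $f$ costs at most one query. After its last query the algorithm returns a point $\hat x\in C$.

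The following construction adapts the resisting oracle and the max-type functions of Nemirovski and Yudin [12].

**Theorem 4.5.** *For every integer $n\ge2$ there is a polytope $C\subset\mathbb R^{10n^2}$ with the following property. For each deterministic algorithm making at most $n/2$ queries, and in each of the two cases below, there is a continuous bifunction satisfying (B1)–(B4) for which $\|\hat x-x^*\|>\frac12\|x^*\|$.*

*(i) $L_1=72n$, $\beta=1/(4n)$, and $L_2>0$ is arbitrary.*

*(ii) $L_1=72n$, $\beta=1/(4n^2)$, $L_2=2\beta^2/L_1<\beta$, and $f$ is $\beta$-strongly pseudomonotone.*

*Proof.* Let $C=\{z\in[0,1]^{10n^2}:\sum_jz_j\le n\}$. Put $\mu=0$ in case (i) and $\mu=1/(4n^2)$ in case (ii). Let $\sigma(1),\dots,\sigma(n)$ be distinct coordinates, to be chosen later. With $t_+=\max\{t,0\}$, define

$$\alpha_i=2-\frac in,\qquad\phi_i(z)=\alpha_i(1-z_{\sigma(i)})+\mu\|z\|^2,\qquad\phi=\max_{1\le i\le n}\phi_i,$$

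$$h(a,z)=\max_{1\le i\le n}\Big\{\phi_i(z)-8n\Big(a-\alpha_i-\frac1{2n}\Big)_+\Big\},$$

$$f_0(x,z)=h(\phi(x),z)-\phi(x)+8n\big(\phi(z)-\phi(x)\big)_+,\qquad f(x,z)=f_0(x,z)-\mu\|z-x\|^2.$$

On $C$ we have $\phi_i\le\alpha_i+\frac1{4n}$, and the functions $\phi$ and $h(a,\cdot)$ are $3$-Lipschitz. The function $h(\cdot,z)$ is nonincreasing and $8n$-Lipschitz. Considering an index that attains $\phi(z)$, we see that

$$h(a,z)\le\phi(z),\quad\text{with equality if }a\le\phi(z)+\tfrac1{4n}.\tag{4.8}$$

So $f(x,x)=0$. Assumption (B1) holds because $\phi$ is convex and $h(a,z)-\mu\|z-x\|^2$ is a maximum of affine functions of $z$.

*Pseudomonotonicity.* If $f(x,z)\ge0$, then $\phi(z)\ge\phi(x)$ by (4.8). Hence $f_0(z,x)\le0$, that is, $f(z,x)\le-\mu\|x-z\|^2$.

*The solution.* Let $x^*$ be the indicator vector of $\{\sigma(1),\dots,\sigma(n)\}$. For $x\in C$, put $t=\max_i(1-x_{\sigma(i)})$. The other coordinates of $x$ sum to at most $nt$, so $\|x-x^*\|^2\le\|x-x^*\|_1\le2nt$. Also $\|x\|^2\ge n-2nt$. Therefore

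$$\phi(x)-\phi(x^*)\ge t-2\mu nt\ge\frac t2\ge\frac{\|x-x^*\|^2}{4n}.$$

By (4.8), this gives $f(x^*,x)\ge0$ and $f(x,x^*)\le-\|x-x^*\|^2/(4n)$. So (B3) holds.

*The Lipschitz-type condition.* Let $a,b,c$ be the values of $\phi$ at $x,y,z$. Then $f_0(x,z)-f_0(x,y)-f_0(y,z)=T_1+T_2+T_3$, where

$$T_1=h(a,z)-h(b,z),\qquad T_2=8n\big[(c-a)_+-(b-a)_+-(c-b)_+\big],\qquad T_3=b-h(a,y).$$

We always have $T_2\le0$. If $a\ge b$, then $T_1\le0$. If $a<b\le c$, then $T_1=0$ by (4.8). In the remaining case $a':=\max\{a,c\}<b$, and $h(a,z)=h(a',z)$ by (4.8). Then $T_1\le8n(b-a')=-T_2$. Thus $T_1+T_2\le0$ in all cases.

By (4.8), $T_3=0$ unless $a-b>\frac1{4n}$. In the latter case $3\|x-y\|>\frac1{4n}$, and

$$T_3\le h(a,x)-h(a,y)\le3\|x-y\|\le36n\|x-y\|^2.$$

Finally, the term $-\mu\|z-x\|^2$ contributes

$$-2\mu\langle y-x,z-y\rangle\le36n\|x-y\|^2+\frac{\mu^2}{36n}\|y-z\|^2.$$

This proves (B2) with the stated constants.

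*The choice of $\sigma$.* Every point of $C$ has at least $2n^2$ coordinates not exceeding $\frac1{8n}$. At the $k$th query $x$, choose an unused coordinate $\sigma(k)$ with $x_{\sigma(k)}\le\frac1{8n}$. Whatever the later choices are,

$$a:=\phi(x)\ge\alpha_k-\tfrac1{4n}\ge\alpha_i+\tfrac3{4n}\qquad(i>k).$$

For $i>k$ we thus have $\phi_i<a$ on $C$, so $\phi_i$ affects neither $a$ nor $(\phi(\cdot)-a)_+$. Moreover, the $i$th term in $h(a,z)$ is at most $\mu\|z\|^2$, while the first term equals $\phi_1(z)\ge\mu\|z\|^2$. Hence $f(x,\cdot)$ is determined by $\sigma(1),\dots,\sigma(k)$, and all answers are consistent with the later choices.

When the algorithm stops, at least $n/2$ values of $\sigma$ are still free. Choose them among the unused coordinates at which $\hat x$ is at most $\frac1{8n}$. Then

$$\|\hat x-x^*\|^2\ge\frac n2\Big(\frac78\Big)^2>\frac n4=\frac14\|x^*\|^2.\qquad\square$$

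Multiplying $f$ by a positive number scales $\beta,L_1,L_2$ together. Hence part (i) shows that, under (B1)–(B4), the term $\sqrt{L_1/\beta}$ in $K$ cannot be removed, however small $L_2$ is. The problems in part (ii) satisfy all the hypotheses of [3, Theorem 4.4] and have $\kappa=\sqrt2$, yet they require $\Omega((L_1/\beta)^{1/3})$ queries. So even for strongly pseudomonotone bifunctions no bound can depend on $\kappa$ alone.

**Remark 4.6.** The need for the term $\kappa$ is known from variational inequalities (cf. [12, 16]). We recall the argument in the present model.

Let $\kappa\ge1$, $C=\mathcal H=\ell_2$ and $\eta=(\kappa-\frac12)\beta$. For an orthonormal sequence $b_0,b_1,\dots$, put

$$F(x)=(\beta+\eta)x-\eta\sum_{i\ge0}\langle x,b_i\rangle b_{i+1}-b_0,\qquad f(x,y)=\langle F(x),y-x\rangle.$$

The operator $F$ is $\beta$-strongly monotone and $2\sqrt{L_1L_2}$-Lipschitz, so (B1)–(B4) hold. The solution is

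$$x^*=\frac1{\beta+\eta}\sum_{i\ge0}q^ib_i,\qquad q=\frac{2\kappa-1}{2\kappa+1}.$$

Choose each $b_k$ orthogonal to the first $k$ query points. The $k$th answer then depends only on $b_0,\dots,b_k$. After $n$ queries, choose the remaining vectors orthogonal to all query points and to $\hat x$. Then $\|\hat x-x^*\|\ge q^{n+1}\|x^*\|$, so relative accuracy $\varepsilon$ requires $n+1\ge\frac\kappa2\ln(1/\varepsilon)$. This matches Theorem 4.4 when $L_1\le L_2$.

## 5 Conclusion

With a suitable constant stepsize, the algorithm of Duc, Muu and Quy converges linearly without the condition $L_2<\beta$. Under (B1)–(B4), an accelerated algorithm needs $O(K\log N)$ programs for each halving of the error. This is sublinear in $L_1/\beta$ throughout the range $L_2\le\beta\le L_1$.

For deterministic algorithms on the class (B1)–(B4), the bound is optimal when $L_1\le L_2$ and $\kappa\ge1$, and optimal up to a logarithm when $\kappa\le1$ and $\beta\le L_1$. When both $\kappa$ and $L_1/L_2$ are large, a gap remains between the lower bound $\kappa+\sqrt{L_1/\beta}$ and the upper bound $\sqrt{\kappa L_1/\beta}\,\log N$.
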